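# One Agent versus Two in the Exploration of a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum expected time in which communicating agents can visit every state of a known Markov Decision Process with $n$ states. For one agent, this time can be approximated efficiently within a polynomial factor. We prove that for two agents it is PSPACE-hard to approximate within a factor $2^{n^c}$, for every constant $c$. We also show that, from the worst starting state, $k$ agents can be $\Omega(k\log\log n)$ times faster than one agent and unboundedly faster than $k-1$ agents. In the same setting, the largest factor that can be lost by forbidding communication is $\Theta(\log n)$.

## 1 Introduction

This paper asks what changes when a second agent joins the exploration of a Markov Decision Process (MDP). The agents know the process, make independent transitions, and see each other's positions. Their goal is to minimize the expected "covering time", the time until every state has been visited by some agent.

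The problem models a team of vehicles searching a region under uncertain motion. Chan and Feron [3] studied it for Birth-Death processes. In the two-agent case they solved, each agent can follow its own greedy policy and ignore the other. For general MDPs and larger teams, they proposed looking for efficient approximation algorithms. Our main result is that, unless P = PSPACE, no such algorithm exists for two agents leaving a given state, even if an exponentially large error factor is allowed (Theorem 3.1).

The closest earlier hardness results concern exact optimization. Nawaz and Ornik [10] showed that visiting a set of targets optimally is NP-hard. Haslegrave, Sauerwald and Sylvester [6] proved PSPACE-completeness for covering a directed graph with one controlled walk. Jonáš et al. [8] showed that steering a team to a single target is PSPACE-hard when the number of agents is part of the input, and solvable in polynomial time when it is fixed. On the positive side, an algorithm of Friggstad [5] gives an $O(\log n)$-approximation for any fixed number of agents when transitions are deterministic. Rohwedder and Zenklusen [11] approximate finite-horizon submodular rewards, such as coverage, for one agent.

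Our reduction grows out of a second question: how much faster is a team than one agent? For simple random walks on graphs, Alon et al. [1] showed that the speed-up from a special starting vertex can be exponential in the number $k$ of walks. They conjectured that it is $O(k)$ from the worst starting vertex. Hermon and Sousi [7] proved linear speed-up for reversible chains over a range of $k$. We show that the analogous statement for controlled, communicating agents is false, already for $k=2$ (Theorem 2.1).

Finally, we consider the cost of acting independently. From given starting states, this "price of autonomy" can be arbitrarily large [8]. From the worst starting state, we show that its largest value is $\Theta(\log n)$ (Theorems 4.1 and 4.2).

### 1.1 Notation and Terminology

An MDP has $n$ states. Each state has a finite set of actions, and each action specifies a distribution for the next state. Probabilities are rational numbers written in binary. We assume that every state can be reached from every other.

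At each step, every agent chooses an action, and the resulting transitions are independent. Communicating agents may base their choices on the whole history of the team. Let $C_k(s)$ be the optimal expected covering time of $k$ such agents, all starting at $s$, and let $C_k=\max_s C_k(s)$. Recording the positions and the visited set gives a finite Stochastic Shortest Path problem, so deterministic optimal policies exist [2].

In lower bounds we will *prescribe* the outcomes of finitely many transitions, as functions of the past. If the probabilities of the prescribed outcomes have product at least $\rho$ along every run, then by backward induction they all occur with probability at least $\rho$.

We write $\log$ for the logarithm to base 2.

## 2 The Speed-up from Additional Agents

### 2.1 Problem Setup

Fix $k\ge2$. A *ladder* has columns $1,\dots,L$ and lanes $0,\dots,k-1$. We call $(j,\ell)$ a *cell*, and we call the cells of the top lane $k-1$ *targets*. An agent may wait in any cell. For $j<L$, it also has the following actions at $(j,\ell)$.

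- *Pass*, if $\ell\le k-2$: move to $(j+1,\ell)$.
- *Climb*, if $\ell=0$: move to $(j+1,k-1)$.
- *Try*, if $\ell\ge1$: move to $(j+1,k-1)$ or *drop* to $(j+1,\ell-1)$, each with probability $\frac12$.

The last column leads into a directed corridor of $kL$ states. From the end of the corridor, an agent may move to any cell of column 1. We call this process $M_{k,L}$. It has $n=2kL$ states, and each lap takes more than $n/2$ steps.

### 2.2 A full team

**Lemma 2.1** *If $k$ agents occupy all cells of column $j<L$, they can occupy all cells of column $j+1$ within $k$ steps, with certainty.*

**Proof:** The agents move one at a time, from the top lane down. They try until one of them reaches the target. If all tries fail, the agent in lane 0 climbs. Once the target is reached, the remaining agents pass.

Suppose the agent reaching the target comes from lane $\ell$. The agents above it have dropped to lanes $\ell,\dots,k-2$, and those below it keep lanes $0,\dots,\ell-1$. ■

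For $k=2$, the lower agent is a reserve. If the upper agent misses a target, the reserve visits it, and the agent that missed becomes the new reserve. An agent working alone can also visit any one target for certain, but it then needs a random drop before it can do so again.

### 2.3 Smaller teams

A *block* is a set of consecutive columns not containing column 1. A try is *hostile* if the agent drops when the next target is unvisited, or reaches that target when it has already been visited. Given the past, each try is hostile with probability $\frac12$.

Cut time into *epochs* at the moments when some agent returns to column 1. Within an epoch, the agents cross the ladder from left to right.

**Lemma 2.2** *Suppose that every try into a block during an epoch is hostile. Let $U$ be the set of targets of the block that are unvisited when the epoch begins, ordered by column. Among any $k$ consecutive members of $U$, each agent is a first visitor of at most one during the epoch.*

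**Proof:** An unvisited target of the block can be reached only by climbing. Suppose an agent is a first visitor of the targets in columns $a<b$. It is in lane $k-1$ at column $a$ and in lane 0 at column $b-1$. Hence it drops into at least $k-1$ distinct columns strictly between $a$ and $b$. These drops are hostile, so the targets in those columns belong to $U$. ■

A long ladder is likely to contain a block in which the agents are always unlucky.

**Lemma 2.3** *Let $j$ agents start in column 1. Let $K,m$ be positive integers, put $B=jKm$, and suppose $m2^B<L$. Under any policy, with probability at least $\frac12$, there is a block of $m$ columns into which every try before time $Kn/2$ is hostile.*

**Proof:** Choose $2^B$ disjoint blocks of $m$ columns, and give each an independent sequence of fair bits. Make the $i$th try into a block hostile exactly when its $i$th bit is 1, ordering simultaneous tries by agent. This generates the process with the correct law.

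Before time $Kn/2$, each agent begins at most $K$ laps, so each block receives at most $B$ tries. The probability that some sequence begins with $B$ ones is $1-(1-2^{-B})^{2^B}\ge\frac12$. ■

We can now compare teams of different sizes.

**Theorem 2.1** *The process $M_{k,L}$ has the following properties.*

*a) From any starting state, $k$ agents can cover it within $2n$ steps with certainty.*

*b) For sufficiently large $L$ and $2\le k\le(\log L)^{1/4}$, we have $C_1\ge c\,kn\log\log n$, where $c>0$ is an absolute constant.*

*c) For fixed $k\ge2$ and sufficiently large $L$, we have $C_{k-1}\ge c_k\,n\log\log n$, where $c_k>0$.*

*Thus $C_1/C_k=\Omega(k\log\log n)$, and $C_{k-1}/C_k$ is unbounded for every fixed $k\ge2$.*

**Proof:** *a)* The agents advance to the end of the corridor and spread over column 1, in at most $L+kL$ steps. They cover the ladder in at most $kL$ steps by Lemma 2.1, and the corridor in $kL$ more.

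*b)* Put $h=\lfloor\frac1{12}\log\log L\rfloor$, $K=kh$ and $m=k4^h$. Then $B=Km\le k^28^h\le(\log L)^{3/4}$, so Lemma 2.3 applies for large $L$.

Consider the block given by that lemma. By Lemma 2.2, a lap that begins with $v$ unvisited targets in the block leaves $v'\ge v-\lceil v/k\rceil$ of them. Hence

$$v'+k-1\ \ge\ \Big(1-\frac1k\Big)(v+k-1). \tag{1}$$

Since $(1-1/k)^Km\ge4^{-h}m=k$, some target is unvisited after $K$ laps. Therefore, for any single-agent policy started in column 1,

$$\mathbb P(\text{covering time}\ge khn/2)\ge\tfrac12. \tag{2}$$

As $n\le L^2$ for large $L$, this proves b).

*c)* Put $K=\lfloor\log\log L/(2k\log k)\rfloor$ and $m=k^{kK}\le\sqrt{\log L}$. Lemma 2.3 applies with $j=k-1$ for large $L$. By Lemma 2.2, the team cannot clear $k$ consecutive unvisited targets of the block in one epoch. An epoch therefore leaves at least $\lfloor v/k\rfloor$ out of $v$. At most $kK$ epochs begin before time $Kn/2$, so a target survives, and $C_{k-1}\ge Kn/4$. ■

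### 2.4 Guaranteed covering times

If the agents must finish by a deadline with certainty, the ladder gives the exact order of the largest speed-up. Let $G_k$ be the least time within which $k$ agents can cover with certainty from every starting state.

**Proposition 2.1** *Every MDP satisfies $G_1\le\lceil k\ln n\rceil G_k$. For $M_{k,L}$ with $2\le k\le\sqrt L$, we have $G_1/G_k=\Omega(k\log n)$.*

**Proof:** Assume $G_k<\infty$, and fix a starting state and a set $U$. Let $v$ be the largest number of states of $U$ that one agent can be certain to visit within $G_k$ steps. This is a finite game of perfect information, so some rule for choosing outcomes holds the agent to $v$ states. Applying that rule separately to each member of the team gives $kv\ge|U|$. One agent can therefore remove a fraction $1/k$ of the unvisited states every $G_k$ steps, which proves the upper bound.

For the lower bound, make every try hostile and take the block of columns $2,\dots,L$. By (1), a target survives $kh$ laps whenever $k4^h\le L-1$. On the other hand, $G_k\le2n$. ■

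## 3 The Hardness of Two-Agent Covering

### 3.1 Problem Setup

We now fix the starting state $s$ and ask for an approximation of $C_k(s)$. For one agent, a simple argument already gives a polynomial factor.

**Proposition 3.1** *$C_1(s)$ can be approximated within a factor $2n$ in polynomial time.*

**Proof:** Let $H(a,b)$ be the optimal expected time to reach $b$ from $a$, which can be computed by linear programming [2]. Under an optimal covering policy, one of any two states $a,b$ is visited first with probability at least $\frac12$. Hence $\min\{H(a,b),H(b,a)\}\le2C_1(s)$.

Orient every pair in its cheaper direction. The resulting tournament has a Hamiltonian path $v_1,\dots,v_n$, which can be built by inserting the states one at a time. Visiting the states in this order takes expected time

$$H(s,v_1)+\sum_{i<n}H(v_i,v_{i+1})\le(2n-1)C_1(s).$$

■

Table 1 places this beside the deterministic case and the theorem we are about to prove.

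| | One agent | Two agents |
|---|---|---|
| Deterministic transitions | $O(\log n)$ is achievable [5] | $O(\log n)$ is achievable [5] |
| Random transitions | $2n$ is achievable | $2^{n^c}$ is PSPACE-hard |

Table 1: Approximation factors for $C_k(s)$

The difficulty in building a reduction is that every state must be visited. We cannot store a choice by sending an agent down one of many branches, because the other branches would remain uncovered. We will instead store information in the *time lag* between the agents, and check it with a short ladder. The process in this section has no waiting actions.

### 3.2 A test for simultaneous arrival

The *test* is a ladder with two lanes and five columns, modified as follows. Cell $(j,1)$ is a directed path of $2^{j-1}$ states, and cell $(j,0)$ is a directed path of $2^j$ states. A cell is entered at its first state, and its ladder actions are available at its last state. From an entrance state, an agent may move to either cell of column 1. After column 5 it leaves the test.

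**Lemma 3.1** *Suppose each of two agents crosses the test once.*

*a) If they reach the entrance at the same time, they can cover the test with certainty.*

*b) If they reach it at least 64 steps apart and every try is hostile, they miss a state.*

**Proof:** *a)* The agents take different cells of column 1 and follow the rule of Lemma 2.1. Suppose they enter different cells of column $j$ less than $2^{j-1}$ steps apart. The lower cell is longer by $2^{j-1}$ states, so the upper agent leaves strictly first. The lower agent therefore sees the outcome before choosing its own action. They enter different cells of column $j+1$ less than $2^j$ steps apart, and the claim follows by induction.

*b)* A route through the cells has at most 62 states, so the first agent leaves before the second enters. The proof of Lemma 2.2 does not depend on the time spent in cells. Applied to columns $2,\dots,5$, it shows that the first agent leaves at least two of the four targets, and the second leaves at least one of these. ■

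### 3.3 Encoding a formula

We reduce from the PSPACE-complete problem of deciding a quantified Boolean formula [12]. Let $\Phi$ have variables $x_1,\dots,x_N$, quantified in this order, and a conjunction of clauses numbered $1,\dots,r$. Let $I$ be the set of indices of universal variables, and let $u=|I|$. After adding a dummy variable, we may assume $1\in I$. Set

$$p=2r+1,\qquad W=2pN,\qquad S=5WN,\qquad \Lambda=3S,\qquad F=(u+1)\Lambda-uW-Np.$$

Lengths are measured in *units* of 64 states, and times in units of 64 steps. The process is a sequence of modules, with the exit state of each serving as the entrance of the next. It starts at the entrance $s$ of the first module. Agents must advance along every path, and entering a path "with 0 units remaining" means going directly to the exit. There are three kinds of module.

**Question modules.** A path of length $\Lambda$ leads to the exit. An agent may *sweep*, entering the path at its beginning. It may instead *ask*, entering with a random number of units remaining.

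- In the question for $i\in I$, this number is $2Wy_i$, where $y_i$ is a fair bit.
- In the *clause question*, it is $r+q$, where $q$ is uniform on $\{1,\dots,r\}$.

We call $y_i$ and $q$ the agent's *answers*.

**Variable modules.** In the module for $x_i$, the agent first chooses one of two paths, labeled $x_i$ and $\neg x_i$. Both have length 1, except that for $i\in I$ the path labeled $x_i$ has length $1+W$.

A third path $P_i$, of length $p$, leads to the exit. From the end of a literal's path, the agent may enter $P_i$ with $p$ units remaining or with 0 units remaining. It may also enter with $r+q$ units remaining, for any clause $q$ containing that literal.

**The balancing module.** The agent chooses one of two paths to the exit, of lengths 1 and $1+F$.

The variable modules appear in the order $x_1,\dots,x_N$, and each universal variable is immediately preceded by its question module. They are followed by the clause question, the balancing module and the test.

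The test leads to a *trap* state. Its only action returns to $s$ with probability $1/Z$ and otherwise stays in place. The integer $Z$ will be chosen later. The number of states is $n=O(rN^3)$, independently of $Z$. An agent's *first pass*, from $s$ to the trap, repeats no state and so takes fewer than $n$ steps.

We now compute the lag. Suppose that one agent, the *leader*, asks every question and takes the long balancing path. Suppose that the other, the *follower*, always sweeps and takes the short one. Suppose also that they take opposite literals in every variable module. Define $x\in\{0,1\}^N$ by making the follower's literals true.

Let $\alpha_i$ and $\beta_i$ be the lengths of $P_i$ traveled by the leader and the follower, and put $e_i=\beta_i-\alpha_i+p\in[0,2p]$. At the entrance of the test, the follower is behind the leader by

$$\begin{aligned}\Delta&=\sum_{i\in I}\big[\Lambda-2Wy_i+W(2x_i-1)\big]+\sum_{i=1}^N(e_i-p)+(\Lambda-r-q)-F\\&=2W\sum_{i\in I}(x_i-y_i)+\sum_{i=1}^Ne_i-(r+q)\end{aligned}\tag{3}$$

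units. The next lemma shows that agents who succeed must behave in this way.

**Lemma 3.2** *Suppose the two first passes together cover all modules and reach the test less than 64 steps apart. Then the agents act as a leader and a follower. Moreover, $\sum_{i\in I}(x_i-y_i)=0$, and $x$ satisfies clause $q$.*

**Proof:** Any two routes through a module differ by a whole number of units, so the agents reach the test simultaneously. Both balancing paths are covered, so the agents reach the balancing module exactly $F$ units apart.

Apart from its sweeps, an agent needs at most $N(3W+p+3)+p\le S$ units of time to reach that module, including the steps into exit states. If the numbers of sweeps of the two agents differed by at most $u$, their lag there would be at most

$$u\Lambda+S<(u+1)\Lambda-S\le F.$$

Hence one agent sweeps all $u+1$ question modules and the other sweeps none. The latter reaches the balancing module first, so it takes the long path. Since all literal paths are covered, the agents take opposite literals. Thus (3) holds with $\Delta=0$.

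We have $|\sum_ie_i-(r+q)|\le2pN<2W$. Therefore (3) gives

$$\sum_{i\in I}(x_i-y_i)=0\qquad\text{and}\qquad\sum_ie_i=r+q\le2r<p.$$

Some agent travels all of $P_i$, since its first state is covered. If the leader does not, then $\beta_i=p$ and $e_i>p$, which is impossible. So $\alpha_i=p$ and $e_i=\beta_i$ for every $i$.

Each nonzero $\beta_i$ exceeds $r$. Hence exactly one of them is nonzero, and it equals $r+q$. The follower can make this move only if its literal belongs to clause $q$. ■

### 3.4 The main theorem

**Theorem 3.1** *Let $c$ be any positive integer.*

*a) Given an MDP with $n$ states and a starting state $s$, it is PSPACE-hard to distinguish between $C_2(s)\le n$ and $C_2(s)>2^{n^c}n$.*

*b) It is NP-hard to distinguish between $C_2(s)\le n$ and $C_2(s)>n^{c+1}$, even when every nonzero transition probability is at least $n^{-c-3}$.*

**Proof:** *a)* Let $R=2^{n^c}$ and $Z=2^{u+12}rnR$. The process can be written down in polynomial time.

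Suppose first that $\Phi$ is true. The leader asks every question. It sets $x_i=y_i$ for $i\in I$, and chooses the other variables by a winning strategy for $\Phi$. In each variable module it takes the false literal and then all of $P_i$. The resulting assignment satisfies every clause.

The follower sweeps every question. Its first sweep lasts $\Lambda>S$ units, so it knows $x$ and $q$ before it reaches a variable module. It takes the true literals. At one true literal of clause $q$, it travels $r+q$ units of $P_i$, and it skips all the other paths $P_i$.

Finally, the leader takes the long balancing path and the follower takes the short one. All modules are now covered, and (3) gives $\Delta=0$. By Lemma 3.1 a), the agents cover the test, and they then enter the trap. Hence $C_2(s)\le n$.

Now suppose that $\Phi$ is false, and fix a deterministic policy. Designate an agent that asks in the first module, or either agent if neither does. As the designated agent advances, define $x$ by making its literals false. We prescribe its answers during its first pass as follows.

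1. As long as $x_j=y_j$ for all earlier $j\in I$, choose $y_i$ by a winning strategy of the universal player.
2. If $j\in I$ is the first index with $x_j\ne y_j$, choose $y_i=y_j$ for all later $i\in I$.
3. Choose a clause $q$ violated by $x$ if there is one, and any clause otherwise.

Each choice depends only on the past. We also prescribe that all tries in the test are hostile, and that no agent leaves the trap during the first $Z/4$ steps. Both first passes end within this time, since $Z/4\ge n$. There are at most 8 tries and at most $Z/2$ transitions from the trap, so the prescribed outcomes occur with probability at least

$$2^{-u}\cdot\frac1r\cdot2^{-8}\cdot\Big(1-\frac1Z\Big)^{Z/2}\ \ge\ \frac{2^{-u-9}}r.$$

We claim that the first passes then miss a state. Otherwise, by Lemma 3.1 b), the agents reach the test less than 64 steps apart. Lemma 3.2 applies, and the designated agent is the leader.

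If there is a first disagreement $x_j\ne y_j$, then by rule 2 every later term $x_i-y_i$ is zero or has the sign of $x_j-y_j$. The sum of these terms over $I$ is therefore nonzero. If there is no disagreement, then $x$ violates a clause by rule 1, and $q$ is such a clause by rule 3. Both cases contradict Lemma 3.2, which proves the claim.

On the prescribed event, the covering time thus exceeds $Z/4$. Hence

$$C_2(s)\ge\frac Z4\cdot\frac{2^{-u-9}}r=2nR.$$

*b)* Start from an instance of satisfiability, so that the dummy variable is the only universal one and $u=1$. Apply the same argument with $R=n^c$. The smallest nonzero probability is $1/Z$. Since $n\ge64\Lambda\ge3840r$, we have $Z=2^{13}rn^{c+1}\le n^{c+3}$. ■

**Remark 3.1** *The theorem holds for every fixed $k\ge2$. Add $k-2$ states, each entered only from $s$ and leading directly to the trap. The first passes can cover everything only if $k-2$ agents take these states and the other two enter the modules.*

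It is also hard to act well without computing the value.

**Corollary 3.1** *Unless P = NP, no deterministic algorithm that computes each pair of actions in polynomial time from the MDP and the history always achieves expected covering time at most $2^{n^c}C_2(s)$.*

**Proof:** Given a satisfiable formula, build the process with $u=1$ and $R=2^{n^c}$. The algorithm must achieve expected time at most $nR$. Exactly one agent must ask the first question, since otherwise Lemmas 3.1 and 3.2 give the lower bound $2nR$ as above.

Simulate the algorithm with answer $y_1=0$ until this agent has crossed the variable modules. No other random transition occurs in this time, because its partner is still sweeping. If the resulting assignment violated a clause, prescribing that clause as $q$ would again give the lower bound $2nR$. The simulation therefore finds a satisfying assignment. ■

## 4 Covering without Communication

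### 4.1 Problem Setup

We return to the worst starting state. Call agents *silent* if each uses only its own history and private randomness. Let $D_k$ be the optimal expected covering time of $k$ silent agents, maximized over their common starting state.

The ladder already shows that two communicating agents can be unboundedly faster than any fixed number of silent ones.

**Proposition 4.1** *For fixed $j$, the process $M_{2,L}$ has $D_j/C_2=\Omega(\log\log n)$.*

**Proof:** Suppose $j$ silent agents starting in column 1 have expected covering time $D$. They finish within $4D$ steps with probability at least $\frac34$. One agent can run their policies in turn, returning to the starting cell in at most $n$ steps after each. By (2), we must have $j(4D+n)\ge hn$, where $h=\Theta(\log\log n)$. Since $C_2\le2n$, the result follows. ■

### 4.2 The largest possible loss

The upper bound is a coupon-collector argument in the spirit of Matthews [9] and of its version for several walks in [1].

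**Theorem 4.1** *For every MDP and all $j,k\ge1$,*

$$C_j\le D_j\le2C_k\Big(1+\frac{2k}j(1+\ln n)\Big).$$

*In particular, $D_k=O(\log n)\,C_k$ and $C_1=O(k\log n)\,C_k$.*

**Proof:** Divide time into phases of $\lfloor2C_k\rfloor$ steps. In each phase, each silent agent imagines an optimal team of $k$ agents starting afresh at its current state. It plays a uniformly chosen member of that team and simulates the others.

By Markov's inequality, the imagined team covers the process during the phase with probability at least $\frac12$. So the real agent visits any given state with probability at least $1/(2k)$, whatever happened earlier. Put $\lambda=j/(2k)$. By independence, some state is unvisited after $i$ phases with probability at most $ne^{-\lambda i}$. The expected number of phases is at most

$$\sum_{i\ge0}\min\{1,ne^{-\lambda i}\}\le1+\frac{1+\ln n}\lambda.$$

■

For large teams, the logarithm is necessary.

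**Theorem 4.2** *For every sufficiently large square $n$, there is an MDP with $n$ states for which $C_{2n}\le3$ and $D_{2n}=\Omega(\log n)$.*

**Proof:** Split the states into $g=\sqrt n$ groups of size $g$. An agent may move to any state of its current group, or *jump* to a uniformly random state.

Communicating agents all jump until every group holds at least $g$ of them, and then finish in one step. Each group receives $2g$ agents on average. By the Chernoff bound, a round of jumps fails with probability at most $ge^{-g/4}\le\frac12$. Thus $C_{2n}\le3$.

Now run silent agents for $T=\lfloor\frac1{32}\log n\rfloor$ steps. Let $V$ be the set of states outside the starting group, so $|V|\ge n/2$. Let $V_i\subseteq V$ be the set of those visited by agent $i$. These sets are independent and have size at most $T$. To visit $v\in V$, an agent must jump into its group, so $p_i(v):=\mathbb P(v\in V_i)\le T/g\le\frac12$.

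Let $Y$ count the unvisited states of $V$. Using $1-t\ge4^{-t}$ on $[0,\frac12]$ and Jensen's inequality,

$$\mathbb E Y\ \ge\ \sum_{v\in V}4^{-\sum_ip_i(v)}\ \ge\ |V|\,4^{-2nT/|V|}\ \ge\ \tfrac12n^{3/4}.$$

The Efron–Stein inequality [4] bounds $\operatorname{Var}Y$ by half the sum, over $i$, of the expected squared change in $Y$ when $V_i$ is resampled. Each such change is at most $T$, so $\operatorname{Var}Y\le nT^2$. Chebyshev's inequality gives $\mathbb P(Y=0)\le4T^2/\sqrt n\le\frac12$, and hence $D_{2n}\ge T/2$. ■

## 5 Conclusion and Future Directions

We have shown that the two-agent covering time of an MDP admits no efficient approximation, even within an exponential factor, unless P = PSPACE. The same mechanism, one agent standing in reserve for another, lets each additional agent give an unbounded speed-up. From the worst starting state, communication is worth at most a logarithmic factor, and this order is attained.

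Two questions are left open. First, we have not determined the largest value of $C_1/C_2$. It lies between $\Omega(\log\log n)$ and $O(\log n)$, and we have closed the gap only for guaranteed covering times. Second, our reduction relies on agents being unable to wait. It would be interesting to know whether two agents that may wait at every state admit a polynomial-factor approximation.
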